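\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\ANN}{\texttt{ANNChain}}
\newcommand{\Explore}{\texttt{Explore}}

\title{Learning Nearest Neighbor Graphs in Arbitrary Metrics:\\ The Price of Not Knowing the Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy distance queries are needed to learn the nearest neighbor graph of $n$ points in an unknown metric space. The triangle inequality is known to save queries on clustered and low-dimensional data. We ask how much of the saving available on an \emph{arbitrary} metric a single algorithm can collect. Let $\OPT$ be the cost, on the given input, of the best correct algorithm for that input. We give an algorithm that uses $\tO(n^{3/4}\,\OPT)$ queries on every metric with unique nearest neighbors, whereas existing elimination methods can lose a factor of nearly $n$. We also prove that every algorithm loses a factor $\widetilde\Omega(n^{2/3})$ on some input, so instance optimality is impossible. With exact distances our algorithm uses $\tO(n^{5/4}\sqrt{\OPT})$ queries, while inputs with $\OPT=O(n^{3/2})$ can force $\Omega(n^2)$. Thus $3/2$ is the sharp exponent below which a graph that is cheap to verify can always be learned with polynomially fewer than $n^2$ queries.
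\end{abstract}

\section{Introduction}

Distances are often costly to observe. A single measurement may be a network probe or a judgment from a crowd worker, and it may have to be repeated many times before it can be trusted. When the goal is to find the closest item to every item, one hopes to leave most pairs unmeasured. In a general metric the only justification for skipping a pair is the triangle inequality.

Mason, Tripathy and Nowak \cite{MTN19} introduced this problem and an elimination algorithm for it, \texttt{ANNTri}, which is valid for all metrics. They proved large savings on well-separated clusters and observed that on some metrics no saving is possible. For other inputs their bound depends on the order in which points are processed, and it is not compared with what another method could achieve. The structure that makes an input easy need not resemble clusters. It may be a few unusual reference points, or a sparse network of measurements that yields bounds only when many triangle inequalities are combined. This paper asks whether such structure can be found without knowing what form it takes.

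\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Problem Statement:} For a metric $d$ on $n$ points, let $\OPT(d)$ be the least expected number of distance queries made on $d$ by an algorithm for the nearest neighbor graph that is correct on all metrics. How close to $\OPT(d)$ can one algorithm come for every $d$ simultaneously?}}

\subsection{Related work}

The closest work is \cite{MTN19}. Up to noise-dependent factors, it gives bounds of $n^{3/2}$ for separated clusters and $n\log n$ for a hierarchy of clusters. A later paper by the same authors \cite{MTN21} uses cover trees and obtains a near-linear bound with a factor depending on the noise and on the geometry, measured by the expansion constant. Without noise, Har-Peled and Mendel \cite{HM06} show that quadratically many queries can be necessary even in bounded doubling dimension. Bounds propagated along paths of known distances go back at least to Shasha and Wang \cite{SW90}; see \cite{PN05,KN19} for their use in building neighbor graphs and spanners. We know of no earlier guarantee for general metrics that is within a factor $n^{1-\Omega(1)}$ of $\OPT$, with or without noise.

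Our benchmark is the usual one for instance optimality \cite{FLN03,BJTWY26}. Change-of-measure arguments for bandits give lower bounds on it \cite{KCG16}. For best-arm identification those bounds are attained as the error probability tends to zero \cite{GK16}, but they can be loose at moderate confidence \cite{SJR17}. A related contrast between verifying and learning arises for bounded-degree graphs under distance queries \cite{KMZ18,BG26}. There the metric comes from a sparse unweighted graph, an assumption we do not have.

We borrow several tools. The outer loop is sequential halving \cite{KKS13}. Separating pairs with many useful intermediate points from pairs with few is standard for directed spanners \cite{BBMRY13}. Our choice of reference points adapts the center selection of Thorup and Zwick \cite{TZ01} and its sampled version in \cite{KMZ18}. We also use a form of the edge sampling lemma of Karger, Klein and Tarjan \cite{KKT95}. The versions we need are proved below.

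\subsection{Main contributions}

We propose \ANN, which learns the exact nearest neighbor graph from $\tO(n^{3/4}\,\OPT)$ noisy queries (Theorem~\ref{thm:main}). It assumes nothing about dimension, spread, clusters or the size of the gaps, and it does not know $\OPT$. The algorithm it competes with may be randomized and designed for the input. In the other direction, no algorithm improves the factor below $n^{2/3}$, up to logarithms (Theorem~\ref{thm:lower}). We do not close the gap between these two exponents.

For exact queries we determine when a small $\OPT$ guarantees a polynomial saving over measuring all pairs: this happens for $\OPT\le n^{3/2-\Omega(1)}$ and fails at $\OPT=O(n^{3/2})$ (Corollary~\ref{cor:threshold}). Section~\ref{sec:setup} fixes the model, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:analysis} states the guarantees. The proofs are in the Appendix.

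\section{Problem setup and summary of our approach}\label{sec:setup}

Let $d$ be a metric on a set $\X$ of $n\ge3$ points. An \emph{edge} is an unordered pair $e=\{a,b\}$ of distinct points, and $d_e=d(a,b)$. A query to $e$ returns $d_e$ plus independent $N(0,\sigma^2)$ noise. The value of $\sigma$ is known, and by scaling we take $\sigma\in\{0,1\}$.

The nearest neighbor graph $G(d)$ has an arc from each point to each of the other points closest to it. We call $d$ \emph{tie-free} if every $a$ has a unique nearest neighbor $a^*$, and we write $r_a=d(a,a^*)$. An algorithm is \emph{$\delta$-correct} if, on every metric $d$, it stops with an output other than $G(d)$ with probability at most $\delta$. In particular, it has to rule out ties and cannot assume them away. For tie-free $d$, let
\[
\OPT_\sigma(d)=\inf\ \mathbb{E}_d[\text{number of queries}],
\]
where the infimum is over $0.1$-correct algorithms that stop almost surely on $d$. We write $\OPT$ when $\sigma$ and $d$ are clear. The notation $\tO$ hides a fixed power of $\log(n\,\OPT/\delta)$.

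The only way to bound $d(a,b)$ from below indirectly is to exhibit a path from $a$ to $b$ with one long edge. An optimal algorithm knows which paths to measure, and we have to find substitutes. Three ideas make this possible.
\begin{itemize}
\item After the distances to some reference points are measured, each pair $(a,b)$ has a small set $P(a,b)$ containing every path that could substantially improve its bound. These sets are unknown, but membership is cheap to test.
\item An edge that is useful to the pairs of many different points is visible in a random sample of points. Any other edge is mostly useful to a few points. We find the part of a path that is shared by many points by searching $P(a,b)$ along a sparse graph, and we replace the two ends of the path by direct edges.
\item We never estimate the competitor's sampling allocation. Instead we show that the paths we miss can be blocked by sets of edges with little overlap between pairs. An allocation of small total size then cannot do better than we do on more than a small fraction of the pairs.
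\end{itemize}

\section{Algorithm}\label{sec:alg}

\ANN\ (Algorithm~\ref{alg:main}) tries guesses $T=n,2n,4n,\dots$ for $\OPT$. For each guess it sets
\[
\Lambda=\lceil c_0\log(T/\delta)\rceil,\qquad \eta=\Lambda^{-4},
\]
where $c_0$ is a large absolute constant. It keeps a set $A$ of unresolved points and a candidate list for each of them. In each round it improves lower bounds $L(a,b)$ by calling \Explore, and then halves every list. A point is resolved only when confidence bounds prove its answer.

If $\sigma=1$, the \emph{scales} in line~\ref{line:scales} are $s=1,\frac12,\dots,s_{\min}$, where $s_{\min}$ is the largest power of $\frac12$ not exceeding $\varepsilon/4$, and $F_s=\lceil Ts^2/\eta\rceil$. If $\sigma=0$, the only scale is $s=0$, with $F_0=\lceil T/\eta\rceil$.

\begin{algorithm}[tb]
\caption{\ANN}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $n$, noise level $\sigma$, confidence $\delta$
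\FOR{$T=n,2n,4n,\dots$}
\STATE $A\leftarrow\X$
\FOR{$\lceil\log_2n\rceil+1$ sweeps}
\STATE $\varepsilon\leftarrow\sigma\sqrt{\eta|A|/T}$, and $C_a\leftarrow\X\setminus\{a\}$ for all $a\in A$
\WHILE{the lists $C_a$, which have equal size, are not singletons}
\STATE $U\leftarrow\{(a,b):a\in A,\ b\in C_a\}$
\STATE Call $\Explore(U,F_s,s)$ for every scale $s$\label{line:scales}
\STATE In each $C_a$ keep the $\lceil|C_a|/2\rceil$ points $b$ with the smallest $L(a,b)$
\ENDWHILE
\FORALL{$a\in A$, with $C_a=\{c\}$}
\STATE Measure $\{a,c\}$ to width $\varepsilon$
\STATE If $L(a,b)>\hi(a,c)$ for all $b\notin\{a,c\}$, set $\mathrm{NN}[a]\leftarrow c$ and remove $a$ from $A$\label{line:check}
\ENDFOR
\STATE If $A=\emptyset$, return $\mathrm{NN}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Confidence bounds and chains}

To \emph{measure an edge to width $s$} when $\sigma=1$, we average $\lceil4\Lambda/s^2\rceil$ fresh queries and form the interval of length $s$ centered at the average. It misses the true distance with probability at most $2e^{-\Lambda/2}$. When $\sigma=0$, one query gives width $0$.

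Let $\lo(u,z)$ and $\hi(u,z)$ be the best lower and upper endpoints obtained so far, with negative values replaced by $0$. They are $0$ and $\infty$ for an unmeasured edge, and both are $0$ if $u=z$. With $\bar d$ the shortest-path distance under the lengths $\hi$, define
\[
L(a,b)=\max_{u,z\in\X}\big(\lo(u,z)-\bar d(a,u)-\bar d(z,b)\big).
\]
This quantity never decreases, and $L(a,b)\le d(a,b)$ if all intervals are valid.

A \emph{chain} $\pi$ for $(a,b)$ is a simple path from $a$ to $b$ with one marked edge. Its \emph{value} $\val(\pi)$ is the true length of the marked edge minus the true lengths of the other edges. Thus $\val(\pi)\le d(a,b)$. For a function $v$ on edges, write $v(\pi)=\sum_{e\in\pi}v_e$. If each edge $e$ of $\pi$ has a valid interval of length at most $v_e$, then
\begin{equation}\label{eq:chainL}
L(a,b)\ge\val(\pi)-v(\pi).
\end{equation}
Moreover, every point $p$ on $\pi$ satisfies
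\begin{equation}\label{eq:pivot}
|d(a,p)-d(b,p)|\ge\val(\pi).
\end{equation}
Indeed, if $p$ precedes the marked edge, then $d(p,b)$ is at least the value of the part after $p$, and $d(a,p)$ is at most the length of the part before $p$. The other case is symmetric.

\subsection{The subroutine \Explore}\label{sec:explore}

The input is a set $U$ of $M$ ordered pairs, an integer $F\ge1$, and a width $s$. Put
\begin{equation}\label{eq:params}
\begin{gathered}
N=\min\{n,F\},\qquad t=(nN^2/F^2)^{1/4},\qquad \ell=Ft/N,\\
B=nN/t=N\ell^2t=\min\{n^{3/4}F,\ n^{5/4}F^{1/2}\}.
\end{gathered}
\end{equation}
To \emph{read} an edge is to measure it to width $s$, unless it was already read in this call. The resulting average is denoted by $\hat d$, and $\hat d(a,a)=0$.

\paragraph{Step 0: balancing degrees.}
Drop each pair $(a,b)$ for which $a$ is the first coordinate of at most $M/F$ pairs of $U$, or $b$ is the second coordinate of at most $M/F$ pairs of $U$. Let $U'$ be the set of remaining pairs and $m=|U'|$. If $m\le\Lambda B$, read all these pairs and return. Otherwise set
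\[
D=\lceil m/N\rceil,\qquad \Gamma=m/F.
\]
For each point $a$, divide the pairs of $U'$ with first coordinate $a$ into as few groups of size at most $D$ as possible. These groups are the \emph{left slots} of $a$. Define \emph{right slots} in the same way using second coordinates. A pair lies in one slot $x$ and one slot $y$ on the opposite side, and is determined by them. We denote it by $xy$ or $yx$ and call $x$ and $y$ \emph{neighbors}.

To take a \emph{slot sample}, select each slot independently with probability $1/t$, and read all edges at the points of the selected slots.

\paragraph{Step 1: reference points.}
We build a set $Z\subseteq\X$. Whenever a point joins $Z$, we read its edges to the points of all slots. For $f=(a,b)\in U'$ define
\[
g_f(p)=|\hat d(a,p)-\hat d(b,p)|,\qquad P(f)=\Big\{p\in\X: g_f(p)>\max_{z\in Z}g_f(z)\Big\}.
\]
To \emph{test} whether $p\in P(f)$, we read $\{a,p\}$ and $\{b,p\}$.

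First put each point in $Z$ independently with probability $\Lambda/t$. Then set $K=\X$ and repeat the following until $K$ is empty.
\begin{enumerate}
\item Add $\lceil2\Lambda N/t\rceil$ independent uniform members of $K$ to $Z$.
\item Draw $\lceil\Lambda N/t\rceil$ independent uniform pairs $f\in U'$, and find each $P(f)$ by testing all points. Remove from $K$ every point that belongs to less than a $2t/N$ fraction of these sets.
\end{enumerate}
After this step $Z$ and all the sets $P(f)$ are fixed.

\paragraph{Step 2: a sparse search graph.}
We build a graph $H$ on $\X$, initially empty. An edge \emph{crosses} for $f$ if both its endpoints lie in $P(f)$, in different components of the induced graph $H[P(f)]$. Let $K$ now be the set of all edges, and repeat the following until $K$ is empty.
\begin{enumerate}
\item Add each edge of $K$ to $H$ independently with probability $\min\{1,32\Lambda Ft/|K|\}$.
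\item Take a fresh slot sample. This reveals $P(f)$ for each pair $f$ with both slots selected. Remove from $K$ every edge that crosses for fewer than $\Gamma/t^2$ of those pairs.
\end{enumerate}
For $S\subseteq\X$, let $R(f,S)$ be the union of the components of $H[P(f)]$ that meet $S$. A \emph{search} computes it by testing the points of $S$ and then, repeatedly, all $H$-neighbors of the points found to be in $P(f)$.

\paragraph{Step 3: access points.}
To \emph{draw partners}, take a fresh slot sample and let every slot keep each of its selected neighbors independently with probability $\Lambda\ell t/D$. Draw partners once, and for a slot $x$ of a point $a$ define
\[
\List(x)=\{a\}\cup\bigcup_{y\text{ a partner of }x}P(xy).
\]
These lists are defined for all slots, but we know $\List(x)$ only when all edges at $a$ have been read. Now draw partners a second time. The lists of the new partners are known, so for \emph{every} slot $x$ we can compute by searches
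\[
\Acc(x)=\{a\}\cup\bigcup_{y\text{ a new partner of }x}R(xy,\List(y)).
\]

\paragraph{Step 4: measuring shared edges.}
For a pair $f$ with left slot $x$, let $Y(f)=R(f,\Acc(x))$. Draw $\Lambda F$ independent uniform pairs of $U'$ and compute $Y(f)$ for each by a search. Let $h_e$ be the number of draws with $e\subseteq Y(f)$. Measure every edge with $h_e\ge1$ to width $s/\sqrt{h_e}$.

\medskip
If the searches in Step 3 or Step 4 would take more than $\Lambda^4B$ reads, abandon them and repeat the draw that produced them with fresh randomness. In Step 3 this is the second draw of partners.

\section{Analysis}\label{sec:analysis}

The results of this section are proved in Appendix~\ref{sec:proofs}. Within a guess $T$, we say that an event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(T\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$. For large $c_0$, any $(T\Lambda)^{O(1)}$ such events fail with total probability at most $\delta/T$. These bounds sum to at most $\delta$ over all guesses.

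\begin{theorem}\label{thm:correct}
\ANN\ is $\delta$-correct.
\end{theorem}

\subsection{What a correct algorithm must measure}

Fix a tie-free $d$ and a $0.1$-correct algorithm that stops on $d$ after at most $2\,\OPT$ queries in expectation. Let $w_e$ be its expected number of queries to $e$. For a function $v$ from edges to $[0,\infty]$, define
\[
\cost(v)=\sum_ew_e\,\psi(v_e),\qquad
\psi(u)=\begin{cases}\min\{1,u^2\}&\text{if }\sigma=1,\\ \mathbf 1[u>0]&\text{if }\sigma=0.\end{cases}
\]
One may think of $v$ as an error in the distances, and of $\cost(v)$ as how visible that error is to the algorithm. The next lemma says that every wrong candidate is excluded by a chain, even after allowing for any error of small cost.

\begin{lemma}\label{lem:chain}
If $\cost(v)<0.4$ and $b\notin\{a,a^*\}$, then some chain $\pi$ for $(a,b)$ satisfies $\val(\pi)-v(\pi)>r_a$.
\end{lemma}

For example, let $\Delta_a$ be the gap between the two smallest distances from $a$, and take $v=\Delta_a$ on the edges at $a$ and $v=0$ elsewhere. No chain to the second nearest neighbor satisfies the conclusion, so $\cost(v)\ge0.4$. Summing over $a$ gives
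\begin{equation}\label{eq:optlb}
\OPT\ge0.1\sum_a1/\psi(\Delta_a)\ge0.1\,n.
\end{equation}
Hence running successive elimination \cite{EMM06} separately for each point costs $\tO(n\,\OPT)$. This is the baseline to beat.

\subsection{Complexity of \ANN}

The main technical result describes the chains that \Explore\ misses. It does not involve the weights $w$.

\begin{lemma}\label{lem:explore}
W.h.p., $\Explore(U,F,s)$ uses no more queries than $\Lambda^{O(1)}B$ reads, and afterwards each $f\in U$ has a set of edges $\Cut(f)$ and a function $\omega^f\ge0$ on edges with the following properties.
\begin{enumerate}
\item[(a)] Every edge $e$ lies in $\Cut(f)$ for $O(\Lambda M/F)$ pairs $f$, and $\sum_f(\omega^f_e)^2\le s^2M/F$.
\item[(b)] Every chain $\pi$ for $f$ that avoids $\Cut(f)$ satisfies $L(f)\ge\val(\pi)-2s-\omega^f(\pi)$.
\end{enumerate}
\end{lemma}

By (a), the sets $\Cut(f)$ and the functions $\omega^f$ from all scales combine into an error of small cost for most $f$. By (b) and Lemma~\ref{lem:chain}, the algorithm then has a strong enough lower bound for those pairs. This yields our main theorem.

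\begin{theorem}\label{thm:main}
Let $d$ be any tie-free metric on $n$ points. With probability at least $1-\delta$, \ANN\ returns $G(d)$ and the number of queries it makes is
\[
\tO\big(n^{3/4}\,\OPT_1(d)\big)\quad\text{if }\sigma=1,\qquad\qquad
\tO\big(n^{5/4}\sqrt{\OPT_0(d)}\big)\quad\text{if }\sigma=0.
\]
\end{theorem}

By \eqref{eq:optlb}, the second bound is also $\tO(n^{3/4}\,\OPT_0(d))$. The algorithm uses the noise model only through its confidence intervals, so the first bound holds for any zero-mean $1$-subGaussian noise, with $\OPT_1$ still denoting the Gaussian benchmark.

\subsection{Limits on adaptive gains}

A polynomial loss cannot be avoided, even when the distances are small integers.

\begin{theorem}\label{thm:lower}
Let $\sigma\in\{0,1\}$. Each of the following holds for infinitely many $n$ and every $0.1$-correct algorithm.
\begin{enumerate}
\item[(i)] There is a tie-free metric with $\OPT_\sigma=O(n\log^{1+\sigma}n)$ on which the algorithm makes $\Omega(n^{5/3})$ queries with probability at least $3/4$.
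\item[(ii)] There is a tie-free metric with $\OPT_\sigma=O(n^{3/2}\log^{\sigma}n)$ on which the algorithm makes $\Omega(n^2)$ queries with probability at least $3/4$.
\end{enumerate}
All distances in these metrics are integers between $3$ and $20$. A run that never stops counts as having infinite cost.
\end{theorem}

Combining part (ii) with Theorem~\ref{thm:main} gives a sharp threshold.

\begin{corollary}\label{cor:threshold}
Let $\sigma=0$ and $\alpha\ge1$. There is a $0.1$-correct algorithm that learns $G(d)$ in $n^{2-\Omega(1)}$ queries, with probability at least $0.9$, on all tie-free metrics with $\OPT_0(d)\le n^{\alpha+o(1)}$ if and only if $\alpha<3/2$.
\end{corollary}

The same threshold holds under noise if the distances are promised to be integers. In that case averaging and rounding simulate an exact query, and $\OPT_0\le\OPT_1$ because noise can be simulated.

In Appendix~\ref{sec:lowerproof} we also check two further facts about the metrics in part (i). \texttt{ANNTri} can make $\Omega(n^2)$ queries on them, so its ratio to $\OPT$ is $\widetilde\Omega(n)$. And after a small modification, the lower bound holds even against a competitor that does not know how the points are indexed.

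\section{Conclusion}

Whatever savings the triangle inequality offers on a metric can be collected up to a factor $\tO(n^{3/4})$, and a factor $\widetilde\Omega(n^{2/3})$ is sometimes lost. For exact queries, $n^{3/2}$ is the threshold below which cheap verification implies subquadratic learning. Two questions remain open: the best exponent in $[2/3,3/4]$, and whether a corresponding threshold holds for noisy distances that are not confined to a grid.

\appendix
\section*{Appendix}
\section{Proofs and technical lemmas}\label{sec:proofs}

We use the following Chernoff bounds for a sum $S$ of independent variables in $[0,k]$. If $\mathbb ES\ge\mu$, then $\mathbb P(S\le\mu/2)\le e^{-\mu/(8k)}$. If $\mathbb ES\le\mu$, then $\mathbb P(S\ge2\mu)\le e^{-\mu/(3k)}$.

\subsection{Proof of Lemma~\ref{lem:chain}}

We first show that
\begin{equation}\label{eq:alt}
\cost(|d-d'|)\ge0.4\quad\text{for every metric $d'$ with }G(d')\ne G(d).
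\end{equation}
Suppose not. Modify the algorithm so that it quits, without output, just before querying any edge with $|d_e-d'_e|>\sigma$. These edges have total weight less than $0.4$. The modified algorithm therefore outputs $G(d)$ with probability greater than $0.5$ under $d$. For some $k$, the event $E$ that it does so within $k$ queries also has $\mathbb P_d(E)>0.5$. Correctness gives $\mathbb P_{d'}(E)\le0.1$.

For $\sigma=0$ the two probabilities are equal, a contradiction. For $\sigma=1$ we use the standard change of measure \cite{KCG16}. By the chain rule, the Kullback--Leibler divergence between the two laws of the first $k$ steps is at most $\frac12\sum w_e(d_e-d'_e)^2<0.2$, where the sum is over the edges that may be queried. By data processing it is at least the divergence of $\mathrm{Bernoulli}(0.5)$ from $\mathrm{Bernoulli}(0.1)$, which exceeds $0.5$. This proves \eqref{eq:alt}.

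Now suppose that every chain for $(a,b)$ has $\val(\pi)-v(\pi)\le r_a$. Capping $v$ at the diameter of $d$ preserves this assumption and does not raise the cost, so we may take $v$ finite. Give $\{a,b\}$ length $r_a$ and every other edge $e$ length $d_e+v_e$. Let $d'$ be the shortest-path metric. Every edge at $a$ has length at least $r_a$, so $b$ is a nearest neighbor of $a$ in $d'$. Thus $G(d')\ne G(d)$.

Clearly $d'\le d+v$. To bound $d'$ from below, take an edge $\{u,z\}$ and a shortest path between its endpoints. If the path avoids $\{a,b\}$, its length is at least $d(u,z)$. Otherwise, exchanging $u$ and $z$ if necessary, it has the form $u,\dots,a,b,\dots,z$. Then $a,\dots,u,z,\dots,b$, with $\{u,z\}$ marked, is a chain for $(a,b)$. Our assumption for this chain reads
\[
d(u,z)-v_{\{u,z\}}-\big(d'(u,z)-r_a\big)\le r_a.
\]
Hence $d'\ge d-v$ in both cases. So $\cost(|d-d'|)\le\cost(v)<0.4$, contradicting \eqref{eq:alt}.\qed

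\subsection{A helper lemma}

A set of pairs can hide from a slot sample only if most of it is concentrated on a few slots.

\begin{lemma}\label{lem:owners}
Let $t\ge1$ and $\Gamma\ge\Lambda^2t^2$, and let $G$ be a simple bipartite graph on at most $4n$ vertices. At least one of the following holds.
\begin{enumerate}
\item There is a set of at most $16\Lambda t$ vertices that meets all but at most $4\Gamma$ edges of $G$.
\item If vertices are selected independently with probability $1/t$, then w.h.p.\ at least $\Gamma/t^2$ edges have both endpoints selected.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=\lfloor\Gamma/(\Lambda t)\rfloor\ge\Gamma/(2\Lambda t)$, and let $G'$ be a maximal subgraph with all degrees at most $k$. Suppose $G'$ has fewer than $4\Gamma$ edges. Then at most $8\Gamma/k\le16\Lambda t$ vertices have degree $k$ in $G'$, and by maximality they meet every edge outside $G'$. This is the first alternative.

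Otherwise, select the left vertices first. The number of edges of $G'$ with a selected left endpoint is a sum of independent terms in $[0,k]$ with mean at least $4\Gamma/t\ge4\Lambda k$. W.h.p.\ it is at least $2\Gamma/t$. Put $\mu=\Gamma/(\Lambda t^2)\ge\Lambda$. Each right vertex meets at most $\mu$ of these edges in expectation, and so at most $2\mu$ w.h.p. Now select the right vertices. The number of surviving edges is a sum of independent terms in $[0,2\mu]$ with mean at least $2\Gamma/t^2=2\mu\Lambda$. W.h.p.\ it is at least $\Gamma/t^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}

Regard the entire table $\hat d$ as drawn before the call and revealed by reads. It is independent of the random choices in the subroutine. W.h.p.\ all intervals are valid, so $|\hat d-d|\le s/2$. We first record what each step achieves and then define $\Cut$ and $\omega$.

\paragraph{Step 0.}
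For a dropped pair $f$, choose a coordinate that caused it to be dropped, let $\Cut(f)$ consist of all edges at that point, and let $\omega^f=0$. No chain for $f$ avoids this set, and each edge lies in at most $4M/F$ such sets. If $m\le\Lambda B$, the remaining pairs are read, and (b) holds for them with $\Cut(f)=\emptyset$ and $\omega^f=0$.

So assume $m>\Lambda B$. The pairs of $U'$ use at most $N$ first coordinates and at most $N$ second coordinates. There are therefore at most $N+m/D\le2N$ slots on each side, and $N^2\ge m>\Lambda nN/t$. Together with $t\le n^{1/4}$, $N\le n$, $\ell\ge t$ and $B=N\ell^2t=F\ell t^2$, this gives
\begin{equation}\label{eq:sizes}
t>\Lambda,\qquad N/t>\Lambda,\qquad \Gamma>\Lambda^2t^2,\qquad \Lambda\ell^2t<D\le2m/N.
\end{equation}
In particular all sampling probabilities are at most $1$. W.h.p.\ a slot sample selects at most $4N/t$ slots per side and at most $2D/t$ neighbors of any slot. It then costs $O(B)$ reads, and at most $16m/t^2$ pairs have both slots selected.

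\paragraph{Step 1.}
We claim that w.h.p.
\begin{equation}\label{eq:small}
|P(f)|\le t\ \text{ for all }f\in U',\qquad |\{f\in U':p\in P(f)\}|\le4mt/N\ \text{ for all }p\in\X.
\end{equation}
The initial $Z$ contains one of the $\lceil t\rceil$ points with the largest $g_f$, except with probability $e^{-\Lambda}$. The sets $P(f)$ only shrink as $Z$ grows, so the first bound follows.

In the same way, in each iteration the new members of $Z$ include, w.h.p., one of the $\lceil|K|t/(2N)\rceil$ points of $K$ with the largest $g_f$. Hence $|P(f)\cap K|<|K|t/(2N)$ for every $f$. By the Chernoff bounds, each point kept in $K$ lies in at least a $t/N$ fraction of all the sets $P(f)$, and each removed point lies in at most a $4t/N$ fraction. Double counting shows that $|K|$ at least halves. The loop ends after $O(\Lambda)$ iterations, which proves \eqref{eq:small}. The step takes $O(\Lambda^2B)$ reads.

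\paragraph{Step 2.}
Consider one iteration. We claim that after the additions to $H$, w.h.p.\ at most $|K|/(32F)$ edges of $K$ cross for any given $f$. This is clear if all of $K$ was added. Otherwise, consider a partition of $P(f)$ with more than $|K|/(32F)$ edges of $K$ between its parts. None of those edges is added with probability at most $e^{-\Lambda t}$. There are at most $t^t\le e^{\Lambda t/2}$ partitions, so w.h.p.\ no such partition is the partition into components. This proves the claim.

The total number of crossings by edges of $K$, over the pairs with both slots selected, is therefore at most
\[
\frac{16m}{t^2}\cdot\frac{|K|}{32F}=\frac{|K|}{2}\cdot\frac{\Gamma}{t^2}.
\]
So $|K|$ at least halves. There are $O(\Lambda)$ iterations, they take $O(\Lambda B)$ reads, and w.h.p.\ $H$ ends with $O(\Lambda^2Ft)$ edges.

For $e\in K$, the pairs for which $e$ crosses form a bipartite graph on the slots. This graph is determined before the slot sample of the iteration. Thus, w.h.p., whenever $e$ is removed the first alternative of Lemma~\ref{lem:owners} holds for it. Later additions to $H$ only reduce the set of pairs for which $e$ crosses. Consequently every edge $e$ has a set of at most $16\Lambda t$ slots, which we call its \emph{owners}, such that for the final $H$
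\begin{equation}\label{eq:owners}
\big|\{xy\in U': e\text{ crosses for }xy,\text{ and neither $x$ nor $y$ owns }e\}\big|\le4\Gamma.
\end{equation}

A search for $R(f,S)$ takes at most $2|S|+2\sum_{p\in P(f)}\deg_H(p)$ reads. By \eqref{eq:small},
\begin{equation}\label{eq:volume}
\frac1m\sum_{f\in U'}\sum_{p\in P(f)}\deg_H(p)\le\frac{4t}{N}\cdot O(\Lambda^2Ft)=O(\Lambda^2\ell t).
\end{equation}

\paragraph{Step 3.}
For a fixed slot, each neighbor becomes a partner independently with probability $\Lambda\ell/D$. W.h.p.\ every slot has at most $2\Lambda\ell$ partners, so all sets $\List(x)$ and $\Acc(x)$ have size $O(\Lambda\ell t)$. Any fixed set of at least $D/\ell$ neighbors contains a partner except with probability $e^{-\Lambda}$. Since all lists are determined before the second draw, w.h.p.\ every slot $x$ and point $p$ satisfy
\begin{align}
p\notin\List(x)&\ \Longrightarrow\ p\in P(xy)\text{ for fewer than $D/\ell$ neighbors }y,\label{eq:list}\\
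p\notin\Acc(x)&\ \Longrightarrow\ p\in R(xy,\List(y))\text{ for fewer than $D/\ell$ neighbors }y.\label{eq:acc}
\end{align}
There are $2m$ possible searches, each performed with probability $\Lambda\ell/D$. By \eqref{eq:volume}, the expected number of reads is
\[
2m\cdot\frac{\Lambda\ell}{D}\cdot O(\Lambda^2\ell t)=O(\Lambda^3N\ell^2t)=O(\Lambda^3B).
\]
Note that the searches read every edge from the point of $x$ to another member of $\Acc(x)$.

\paragraph{Step 4.}
The searches take $\Lambda F\cdot O(\Lambda^2\ell t)=O(\Lambda^3B)$ reads in expectation. Measuring to width $s/\sqrt{h_e}$ costs no more than $h_e$ reads, and $\sum_eh_e\le\Lambda Ft^2\le\Lambda B$. Let $m_e=|\{f\in U':e\subseteq Y(f)\}|$. Then $\mathbb Eh_e=\Lambda m_e/\Gamma$. So w.h.p.\ every edge with $m_e\ge\Gamma$ has $h_e\ge m_e/\Gamma$ and is measured to width at most $s\sqrt{\Gamma/m_e}$.

By Markov's inequality, each attempt in Step 3 or Step 4 is abandoned with probability at most $1/2$. W.h.p.\ there are at most $\Lambda$ attempts, and by a union bound the preceding claims hold for the one that is completed. This proves the cost bound.

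\paragraph{Definition of $\Cut$ and $\omega$, and proof of (a).}
For $f\in U'$, let $\omega^f_e=s\sqrt{\Gamma/m_e}$ if $e\subseteq Y(f)$ and $m_e\ge\Gamma$, and let $\omega^f_e=0$ otherwise. Then $\sum_f(\omega^f_e)^2\le s^2\Gamma\le s^2M/F$. Put an edge $e\subseteq P(f)$ in $\Cut(f)$ if any of the following holds.
\begin{enumerate}
\item[(C1)] It crosses for $f$, and neither slot of $f$ owns it.
\item[(C2)] It is owned by a slot $z$ of $f=zz'$, and one of its endpoints lies outside $\List(z)$ or lies in $R(f,\List(z'))\setminus\Acc(z)$.
\item[(C3)] It lies in $Y(f)$, and $m_e<\Gamma$.
\end{enumerate}
For a fixed $e$, (C1) holds for at most $4\Gamma$ pairs by \eqref{eq:owners}, and (C3) holds for fewer than $\Gamma$. By \eqref{eq:list} and \eqref{eq:acc}, each owner accounts for at most $4D/\ell$ pairs in (C2). Their total is at most
\[
16\Lambda t\cdot\frac{4D}{\ell}\le\frac{128\Lambda tm}{N\ell}=128\Lambda\Gamma.
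\]
This proves (a).

\paragraph{Proof of (b).}
Let $f=(a,b)\in U'$ have left slot $x$ and right slot $y$, and let $\pi$ be a chain for $f$ that avoids $\Cut(f)$. Suppose first that $\pi$ has a point $p\notin P(f)$. By \eqref{eq:pivot}, some $z\in Z$ has $g_f(z)\ge g_f(p)\ge\val(\pi)-s$. The distances from $z$ to $a$ and $b$ were read, so $L(f)\ge g_f(z)-s\ge\val(\pi)-2s$.

Now suppose that $\pi$ lies in $P(f)$. Deleting its crossing edges splits it into segments, possibly single points, each inside one component of $H[P(f)]$. By (C1), each deleted edge is owned by $x$ or by $y$. Going from $a$ to $b$, take the first segment that either ends at $b$ or is followed by an edge owned by $y$. This segment either starts at $a$ or is preceded by an edge owned by $x$. Let $p$ and $q$ be its first and last points.

We have $p\in\List(x)$, either because $p=a$ or by (C2). Likewise $q\in\List(y)$. Since $p$ and $q$ lie in the same component,
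\[
p\in R(f,\List(y))\qquad\text{and}\qquad q\in R(f,\List(x)).
\]
Using $p=a$ or (C2) once more gives $p\in\Acc(x)$, and likewise $q\in\Acc(y)$. It follows that the whole segment lies in $Y(f)$. By (C3), each of its edges has $m_e\ge\Gamma$ and was measured to width at most $\omega^f_e$.

If $p\ne a$, replace the part of $\pi$ before $p$ by the edge $\{a,p\}$. If $q\ne b$, replace the part after $q$ by $\{q,b\}$. Mark a new edge if the part it replaces contained the mark. By the triangle inequality, the new chain has value at least $\val(\pi)$. Its new edges were read in Step 3. Now \eqref{eq:chainL} gives $L(f)\ge\val(\pi)-2s-\omega^f(\pi)$.\qed

\subsection{Proofs of Theorems~\ref{thm:correct} and \ref{thm:main}}

A call to \Explore\ measures each edge at most twice, and there are $O(\Lambda)$ scales. So each guess forms at most $n^2\Lambda^{O(1)}$ intervals, and with probability at least $1-\delta$ all intervals of all guesses are valid. In that case line~\ref{line:check} accepts $c$ only if it is the unique nearest neighbor of $a$. This proves Theorem~\ref{thm:correct}.

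For Theorem~\ref{thm:main}, we work on the event, also of probability at least $1-\delta$, that all intervals are valid and the conclusion of Lemma~\ref{lem:explore} holds for every call. We show that the algorithm stops during any guess $T\ge2\,\OPT\ge\sum_ew_e$ that it reaches.

\paragraph{One round.}
Fix a round and let $L$ denote the bounds after line~\ref{line:scales}. Write $\Cut_s(f)$ and $\omega^{f,s}$ for the objects of Lemma~\ref{lem:explore} at scale $s$. For each $f=(a,b)\in U$ we construct $v^f$ such that
\begin{equation}\label{eq:dominate}
\val(\pi)-v^f(\pi)\le L(f)-\varepsilon\ \text{ for all chains $\pi$ for $f$},\qquad
\frac1{|U|}\sum_{f\in U}\cost(v^f)=O(\Lambda^2\eta).
\end{equation}
If $\sigma=0$, take $v^f=\infty$ on $\Cut_0(f)$ and $v^f=0$ elsewhere. Both statements follow directly from Lemma~\ref{lem:explore}.

If $\sigma=1$, put $\beta_1=\infty$ and $\beta_s=8s$ for $s<1$. With the convention $\infty\cdot0=0$, let
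\[
v^f_e=2\varepsilon\,\mathbf 1[a\in e]+\max_s\max\big\{\beta_s\mathbf 1[e\in\Cut_s(f)],\ 2\omega^{f,s}_e\big\}.
\]
Take a chain $\pi$ and let $\gamma=\val(\pi)-L(f)$. The first term contributes $2\varepsilon$ to $v^f(\pi)$. If $\gamma<4s_{\min}$, then $\gamma<\varepsilon$ and this suffices. Otherwise let $s$ be the largest scale with $4s\le\gamma$. If $\pi$ meets $\Cut_s(f)$, the second term contributes at least $\beta_s\ge\gamma$. If it does not, Lemma~\ref{lem:explore}(b) shows that the second term contributes at least $2\omega^{f,s}(\pi)\ge2(\gamma-2s)\ge\gamma$. This proves the first statement in \eqref{eq:dominate}.

For the second, note that $\psi(u+u')\le2\psi(u)+2\psi(u')$ and $\psi(\beta_s)\le64s^2$. Since the candidate lists have equal size, the first coordinate of a uniform $f\in U$ is uniform on $A$. By Lemma~\ref{lem:explore}(a), every edge $e$ satisfies
\[
\frac1{|U|}\sum_f\psi(v^f_e)=O\Big(\frac{\varepsilon^2}{|A|}+\sum_s\frac{\Lambda s^2}{F_s}\Big)=O\Big(\frac{\Lambda^2\eta}{T}\Big).
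\]
Multiplying by $w_e$ and summing over $e$ completes the proof of \eqref{eq:dominate}.

Call $(a,b)\in U$ \emph{bad} if $b\ne a^*$ and $L(a,b)\le r_a+\varepsilon$. By \eqref{eq:dominate} and Lemma~\ref{lem:chain}, a bad pair $f$ has $\cost(v^f)\ge0.4$. Hence the fraction of bad pairs is $O(\Lambda^2\eta)=O(\Lambda^{-2})$.

\paragraph{One sweep.}
Suppose that $a^*\in C_a$ and that $a$ has fewer than $|C_a|/2$ bad pairs. Then at most $\lceil|C_a|/2\rceil$ candidates have $L(a,b)\le r_a+\varepsilon$, and $a^*$ is one of them. So $a^*$ is kept, and every discarded $b$ has $L(a,b)>r_a+\varepsilon$.

In each round only an $O(\Lambda^{-2})$ fraction of the points of $A$ have at least $|C_a|/2$ bad pairs. A sweep has at most $\Lambda$ rounds. For large $c_0$, at least half the points of $A$ therefore never have that many. Each of them ends with $C_a=\{a^*\}$ and obtains $\hi(a,a^*)\le r_a+\varepsilon$, so it is resolved in line~\ref{line:check}. Thus $|A|$ at least halves in each sweep, and the algorithm stops within the guess.

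\paragraph{Number of queries.}
A guess makes $O(\Lambda^3)$ calls to \Explore. For $\sigma=0$, each costs $\Lambda^{O(1)}n^{5/4}T^{1/2}$ queries, and the final measurements of a sweep cost at most $n$.

For $\sigma=1$, every scale satisfies $s>\varepsilon/8$. Hence $Ts^2/\eta\ge1/64$ and $F_s=O(Ts^2/\eta)$. A read costs $O(\Lambda/s^2)$ queries, so each call costs $\Lambda^{O(1)}n^{3/4}T$. The final measurements of a sweep cost $O(|A|\Lambda/\varepsilon^2)=O(\Lambda T/\eta)$.

By \eqref{eq:optlb}, the last guess has $T=O(\OPT)$. Summing over the guesses proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

We construct a metric $\rho$ on a set of \emph{sites}, with all distances at least $8$. The metric $d$ is obtained by replacing each site with two \emph{twin} points at distance $3$; points at different sites inherit their distance from $\rho$. Thus $G(d)$ is always the matching of twins.

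\paragraph{Common structure.}
There are three classes of sites, $V_1$, $V_2$ and $W$, and some additional sites called \emph{beacons}. Each site of $V_1\cup V_2$ has a group number. A pair in $V_1\times V_2$ is \emph{hard} if its two sites are in the same group. Every distance not specified below is $12$. The $O(\log n)$ beacons are as follows.
\begin{itemize}
\item Number the sites within each class. For each class and each binary digit, one beacon is at distance $10$ or $14$ from each site of that class, according to that digit of its number.
\item For each binary digit of the group number, one beacon is at distance $10$ or $14$ from each site of $V_1\cup V_2$, according to that digit.
\item One beacon is at distance $10$ from $V_1\cup V_2$ and $14$ from $W$.
\end{itemize}
For two non-beacon sites that do not form a hard pair, their distances to some beacon differ by $4$. For a hard pair, their distances to any beacon differ by at most $2$.

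Each of the two families below is indexed by a collection of \emph{secrets}. A secret is a site of $W$ chosen from $J$ possibilities, and it is \emph{responsible} for exactly $J$ hard pairs.

\paragraph{Family (i).}
There are $k$ groups. Each has $k$ clusters in $V_1$ and $k$ clusters in $V_2$, and each cluster has $k$ sites. Let $W=W_1\cup W_2$ with $|W_1|=|W_2|=k^3$, and let all distances between $W_1$ and $W_2$ be $20$. Each cluster in $V_i$ has a secret in $W_i$, at distance $8$ from its members. This secret is responsible for the hard pairs that meet the cluster. Here $J=k^3$, $n=\Theta(k^3)$, and there are $h=k^5$ hard pairs.

All distances are at least $8$, so a triangle inequality could fail only for a side of length $20$. If the third site is in $W$, another side has length $20$. If it is a beacon, both other sides are at least $10$. If it is in $V_1\cup V_2$, one other side is $12$ and the last is at least $8$. So $\rho$ is a metric.

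\paragraph{Family (ii).}
There is one group, and $|V_1|=|V_2|=|W|=k^2$. Divide each of $V_2$ and $W$ into $k$ blocks of size $k$, and put block $j$ of $W$ at distance $14$ from block $j$ of $V_2$. For every $a\in V_1$ and every $j$, there is a secret in block $j$ of $W$, at distance $10$ from $a$. It is responsible for the pairs $(a,b)$ with $b$ in block $j$ of $V_2$. Here $J=k$, $n=\Theta(k^2)$, and there are $h=k^4$ hard pairs. All distances lie in $[10,14]$, so $\rho$ is a metric.

\paragraph{Upper bounds on $\OPT$.}
Consider the following set of edges between points. Take all twin edges and all edges at beacon points. In family (i), add the edges of length $8$ and the edges between secrets on opposite sides of the same group. In family (ii), add the edges of length $10$ or $14$. The set has size $O(n\log n)$ in family (i) and $O(n^{3/2})$ in family (ii).

Every pair of non-twins has a chain in this set with at most three edges and value at least $4$. For hard pairs the value is $20-8-8$ in family (i) and $14-10$ in family (ii). So any metric that is within $0.1$ of $d$ on the set has the twin matching as its nearest neighbor graph.

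An algorithm designed for $d$ measures these edges to width $0.1$. It outputs the matching if every interval contains the value expected under $d$, and otherwise repeats. In attempt $j$ it takes enough samples that all intervals are valid except with probability $2^{-j}/10$. This is one query per edge if $\sigma=0$ and $O(j+\log n)$ if $\sigma=1$. The algorithm is $0.1$-correct and gives the stated bounds on $\OPT_\sigma$.

\paragraph{Alternative metrics.}
Given a hard pair $(a,b)$, modify $\rho$ as follows. In family (i), reset to $12$ the distances from $a$ and from $b$ to the secrets of their clusters. In family (ii), reset to $12$ the distance from $a$ to the secret responsible for $(a,b)$. The checks above show that the result is still a metric.

The distances from any other site to $a$ and $b$ now differ by at most $2$. We may therefore lower the distance between $a$ and $b$ to $2$ and retain a metric. Since $3\le2+2$, replacing sites by twins gives a metric $d^{ab}$. Its nearest neighbor graph is not the twin matching.

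\paragraph{Lower bound on learning.}
It suffices to treat exact queries, since an algorithm can add its own noise. Choose all secrets independently and uniformly, and run a $0.1$-correct algorithm on the resulting $d$ for at most $q=h/100$ queries.

The answer to a query depends on at most one secret, and reveals only whether that secret equals one particular site. Call such a query a \emph{guess}, and call a secret \emph{exposed} once it is guessed correctly. Given the history, an unexposed secret is uniform on the values not yet guessed. Each of its first $J/2$ guesses therefore exposes it with conditional probability at most $2/J$. At most $2q/J$ secrets receive more than $J/2$ guesses. So the expected number of exposed secrets is at most $4q/J$.

Call a hard pair \emph{touched} if an edge between its sites is queried or a secret responsible for it is exposed. The expected number of touched pairs is at most $q+J\cdot4q/J=h/20$. If $(a,b)$ is untouched, the algorithm has queried no edge on which $d$ and $d^{ab}$ differ. With the same random seed it then behaves identically on $d^{ab}$.

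Choose $(a,b)$ uniformly among the hard pairs. It is touched with probability at most $0.05$, and the algorithm outputs the twin matching on $d^{ab}$ with probability at most $0.1$. Hence it outputs the matching on $d$ within $q$ queries with probability at most $0.15$. It gives any other output on $d$ with probability at most $0.1$. So for some choice of the secrets it stops within $q$ queries with probability at most $1/4$. Finally, $q=\Omega(n^{5/3})$ in family (i) and $q=\Omega(n^2)$ in family (ii).\qed

\paragraph{\texttt{ANNTri} on family (i).}
The algorithm of \cite{MTN19} processes the points in order and queries the edge from the current point to each candidate that its bounds do not yet exclude. Index the points of $V_1$ first, and let $a<b$ be the earlier twins of two different sites of $V_1$. When $a$ is reached, every edge measured at $a$ or $b$ leads to an earlier point, which is at distance $12$ from both. Moving $b$ arbitrarily close to $a$ is consistent with the true lengths of all measured edges, so valid bounds cannot exclude $b$. Thus $\Omega(n^2)$ edges are queried.

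\paragraph{Unknown indexing.}
Number all sites. For each binary digit $j\ge1$, add a site $z_j$ whose distance to an old site is $100j$ plus the $j$th digit of its number, and set $\rho(z_i,z_j)=100\max\{i,j\}$. The result and all its alternatives $d^{ab}$ are metrics, and the lower bound argument is unchanged. The distances from one old point identify the new sites, and the distances from the new sites identify every old site. A competitor that knows the metric only up to a permutation of the points therefore recovers the sites with $\tO(n)$ further queries. So the separations in Theorem~\ref{thm:lower} persist against such competitors, up to logarithmic factors.

\end{document}
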